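\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\Rad}{\mathscr{R}_n}

\title{\bf A one-sided proof of the consistency of CausalEGM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The CausalEGM method of Liu, Chen and Wong adjusts for high-dimensional covariates by encoding them as a few Gaussian features. Its main guarantee is that every limit point of the fitted networks has error at most $2\delta$, where $\delta$ measures the cost of the dimension reduction. The original argument passes through an excess risk bound that is uniform over the networks. In this article, we give a short proof that needs no such uniformity. Fatou's lemma bounds the training loss from below along any convergent sequence of networks, and a single nonrandom competitor bounds it from above. The resulting bound is $\delta+a$, where $a$ is the approximation error of the networks. The original proof takes $a\le0$ for granted, and in that setting $2\delta$ improves to $\delta$.
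\end{abstract}

\section{Introduction}

Estimating a causal effect from observational data requires adjustment for confounders, which is difficult when the covariates are numerous. \citet{LCW}, hereafter LCW, proposed to learn an encoder and a decoder for the covariates jointly with regression models for the treatment and the outcome. An adversarial loss pushes the encoded features towards a Gaussian law. Their analysis culminates in a consistency theorem (their Theorem 3.3): at any limit point of the empirical risk minimizers, the two regression errors and the distance from the Gaussian law sum to at most $2\delta$.

This theorem concerns only limit points. To prove it, one need not show that the empirical risk is close to the true risk at every network. It suffices that the risk cannot jump upwards in the limit, and that one good network has a small training loss. In this article, we prove these two facts directly.

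The whole proof is Appendix~\ref{app:proofs}. The printed theorem leaves some conventions implicit, and it is false without the approximability that its proof invokes. We therefore state every hypothesis. Appendix~\ref{app:readings} treats the other readings of the notation, and Appendix~\ref{app:excess} the excess risk bound. Neither is used in the proof.

\subsection{Related works}

LCW first split the excess risk into four deviation terms (their Lemma 3.1). They bound these by Rademacher complexities (their Theorem 3.2), and make the complexity of the networks vanish through the Arzel\`a--Ascoli theorem and a Glivenko--Cantelli property. They then pass to a limit point and expand the squared losses. A journal version appeared as \citet{LCW24}. We have not consulted its full text, and our comparisons refer to the arXiv version. We know of no other proof of the theorem.

The one-sided strategy is classical. It goes back to \citet{Wald} and was developed as epi-convergence by \citet{DW} and \citet{Hess}, among others. The closest applications we know are to minimum Wasserstein estimation of generative models \citep{BJGR,NDSB}. Inequality~\eqref{eq:key} below is a special case of Fatou's lemma for varying measures \citep{Serfozo,FKZ}, combined with the almost sure convergence of empirical measures \citep{Var}. We include its three-line proof. The final expansion of the squares is that of LCW.

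Our contribution is to apply this strategy to CausalEGM, which simplifies the proof in three ways. 1) The decomposition lemma, the excess risk theorem and the Glivenko--Cantelli argument all disappear, and the complexity of the four fitted networks is never estimated. 2) One elementary inequality carries all four losses to the limit. This includes the adversarial loss, whose classifiers are discontinuous and for which LCW pass to the limit without proof. 3) Equicontinuity and boundedness of the encoder are no longer needed for the bound.

\section{Method}

We observe i.i.d.\ copies of $O=(Y,X,V)$, consisting of a real outcome, a real treatment and covariates $V\in\mathbb{R}^p$. We take $\E\|O\|^2<\infty$, so that the risks are finite. The model is
\[
Y=f^0(X,Z_0,Z_1)+\epsilon_1,\qquad X=h^0(Z_0,Z_2)+\epsilon_2,\qquad Z_j=e_j^0(V).
\]
The noises are centered, with variances $\sigma_1^2$ and $\sigma_2^2$. Of the independence that LCW require of them, we use only
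\begin{equation}\label{eq:noise}
\E(\epsilon_1\mid X,V)=0,\qquad \E(\epsilon_2\mid V)=0.
\end{equation}

CausalEGM fits a quadruple $\theta=(f,h,e,g)$ of continuous networks. Here $e=(e_0,e_1,e_2,e_3)$ encodes $V$ in $\mathbb{R}^q$, and $g$ decodes it. The predictions of $Y$, $X$ and $V$ are
\[
F_\theta=f(X,e_0(V),e_1(V)),\qquad H_\theta=h(e_0(V),e_2(V)),\qquad G_\theta=g(e(V)).
\]
We treat the three squared losses as one function,
\[
\ell_\theta(O)=\|O-(F_\theta,H_\theta,G_\theta)\|^2 .
\]

\section{Theoretical Analysis}

Section~\ref{sec:gan} describes the adversarial loss, and Section~\ref{sec:setup} defines the estimator. Section~\ref{sec:bounds} states the two one-sided bounds, from which Section~\ref{sec:cons} obtains consistency.

\subsection{GAN Background}\label{sec:gan}

A discriminator accepts a set $\{\varphi>0\}\subset\mathbb{R}^q$, where $\varphi$ is the continuous output of a network before binarization. Let $\A_M$ consist of the sets accepted by discriminators of complexity at most $M$, and put
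\[
d_M(\mu,\nu)=\sup_{A\in\A_M}|\mu(A)-\nu(A)|.
\]
Besides continuity, we use two features of these networks. The classes $\A_M$ increase with $M$. Also, for small $t>0$ the set $\{\varphi>t\}$ belongs to some $\A_{M'}$, since subtracting $t$ only changes the output bias. As usual, suprema under expectations are assumed measurable.

\subsection{Problem Setup and Notation}\label{sec:setup}

Let $P$ and $P_n$ be the true and empirical laws of $O$, and write $Pu=\int u\,dP$. Let $P^e$ and $P_n^e$ be the true and empirical laws of $e(V)$, and let $\gamma$ be the standard Gaussian law on $\mathbb{R}^q$. At sample size $n$ the complexity is $m_n$, where $m_n\to\infty$, and $\Theta_n$ is the set of quadruples of that complexity. The empirical and true risks are
\[
R_n(\theta)=P_n\ell_\theta+d_{m_n}(P_n^e,\gamma),\qquad
R^0_M(\theta)=P\ell_\theta+d_M(P^e,\gamma).
\]

The estimator $\hat\theta_n$ is any minimizer of $R_n$ over $\Theta_n$. A \emph{limit point} is a locally uniform limit of a subsequence. For the bounded equicontinuous classes of LCW, limit points exist and include all pointwise subsequential limits. If inputs are restricted to closed domains, all sets below are taken relative to those domains.

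\subsection{One-sided risk bounds}\label{sec:bounds}

The lower bound needs no condition on the size of the classes.

\begin{lemma}\label{lem:lower}
(\textbf{Lower bound}) Almost surely, the following holds. Whenever continuous quadruples $\theta_n$ converge locally uniformly to $\theta^*$ along a subsequence,
\[
R^0_M(\theta^*)\le\liminf R_n(\theta_n)\quad\text{for every }M,
\]
where the lower limit is along that subsequence.
\end{lemma}

For the upper bound we use two conditions from LCW. The first is part of their Assumption 3.

\begin{assumption}\label{as:bounded}
(\textbf{boundedness}) The outputs of all networks $f$, $h$ and $g$ have norm at most $b$.
\end{assumption}

The Rademacher complexity of a class $\mathscr{U}$ is $\Rad(\mathscr{U})=\E\sup_{u\in\mathscr{U}}|n^{-1}\sum_{i=1}^n\xi_iu(W_i)|$, where the $W_i$ are i.i.d.\ and the $\xi_i$ are independent random signs. Write $r_n(\mu)$ for its value when $\mathscr{U}=\{1_A:A\in\A_{m_n}\}$ and $W_i\sim\mu$.

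\begin{assumption}\label{as:growth}
(\textbf{growth of the discriminators}) $r_n:=\sup_{\theta\in\Theta_n}r_n(P^e)\to0$.
\end{assumption}

This is the requirement of LCW that the complexity of the discriminators vanish, read on the encoded samples that the discriminators receive. The supremum is outside the expectation, so the richness of the encoders plays no role. LCW justify the requirement by VC dimension, and a VC dimension of $o(n)$ gives it for all laws at once. Appendix~\ref{app:readings} treats the reading $r_n(\gamma)\to0$.

\begin{lemma}\label{lem:upper}
(\textbf{Upper bound}) Under Assumptions~\ref{as:bounded} and~\ref{as:growth}, each nonrandom sequence $\theta_n\in\Theta_n$ satisfies
\[
\limsup R_n(\theta_n)\le\limsup R^0_{m_n}(\theta_n)\quad\text{almost surely}.
\]
\end{lemma}

\subsection{Consistency analysis}\label{sec:cons}

The constant $\delta$ comes from Assumption 5 of LCW, which we restate.

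\begin{assumption}\label{as:delta}
(\textbf{dimension reduction}) There are $\delta>0$ and a quadruple $\theta^0=(f^0,h^0,\tilde e,\tilde g)$, with $\tilde e=(e_0^0,e_1^0,e_2^0,\tilde e_3)$, such that $\tilde e(V)\sim\gamma$ and
\[
\E\|V-\tilde g(\tilde e(V))\|^2\le\E\|V-g(e(V))\|^2+\delta\quad\text{for all }e,g.
\]
\end{assumption}

For every $M$, the true risk of $\theta^0$ is $\rho=\sigma_1^2+\sigma_2^2+\E\|V-\tilde g(\tilde e(V))\|^2$. Define the approximation error by
\begin{equation}\label{eq:a}
a=\limsup_{n\to\infty}\ \inf_{\theta\in\Theta_n}R^0_{m_n}(\theta)-\rho .
\end{equation}
In step $(\dagger)$ of their proof, LCW treat a quadruple of risk at most $\rho$ as approximable by the networks. Their setting is thus $a\le0$.

\begin{theorem}\label{thm:main}
(\textbf{Consistency}) Under Assumptions~\ref{as:bounded}--\ref{as:delta}, almost surely every limit point $\theta^*=(f^*,h^*,e^*,g^*)$ of $(\hat\theta_n)$ satisfies, for every $M$,
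\[
\Delta_M:=P\big(f^0(X,Z_0,Z_1)-F_{\theta^*}\big)^2+P\big(h^0(Z_0,Z_2)-H_{\theta^*}\big)^2+d_M(P^{e^*},\gamma)\le\delta+a .
\]
In particular, $\Delta_M\le2\delta$ whenever $a\le\delta$, and $\Delta_M\le\delta$ in the setting of LCW.
\end{theorem}

Here $f^*$ and $h^*$ are evaluated at the learned features, as in the training loss. The theorem and its proof also hold with the true features $Z_j$ in both the loss and the conclusion, which is how the proofs of LCW are written (see Appendix~\ref{app:readings}).

\section{Conclusion}

The consistency of CausalEGM follows from lower semicontinuity of its risk and a comparison with one sequence of networks. The argument gives the bound $\delta+a$, which separates the cost of dimension reduction from the cost of approximation. Like the original theorem, it gives no rate and does not by itself show that the learned features identify the causal effect. Both questions call for further assumptions.

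\appendix

\section{Proofs of Theorems and Lemmas}\label{app:proofs}

We use two textbook inequalities, once each. They are the ingredients of the uniform law that LCW cite.
\begin{itemize}
\item \emph{Symmetrization} \citep[Lemma 2.3.1]{VW}. For a class $\mathscr{U}$ of bounded functions, $\E\sup_{u\in\mathscr{U}}|P_nu-Pu|\le2\Rad(\mathscr{U})$.
\item \emph{Bounded differences} \citep{McD}. If a function $T$ of $n$ independent observations changes by at most $c/n$ when one of them is changed, then $\Pr(T>\E T+t)\le e^{-2nt^2/c^2}$ for $t>0$.
\end{itemize}

\paragraph{Proof of Lemma~\ref{lem:lower}}
By the strong law, almost surely $P_n(K)\to P(K)$ for each of the countably many finite unions $K$ of compact boxes with rational corners. Fix such a sample. All limits below are along the given subsequence.

Let continuous functions $u_n$ converge locally uniformly to $u$, and let $t\in\mathbb{R}$. The open set $\{u>t\}$ is an increasing union of sets $K$ as above. By compactness, each of them lies in $\{u_n>t\}$ for large $n$. Hence
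\begin{equation}\label{eq:key}
P(u>t)\le\liminf P_n(u_n>t).
\end{equation}

Composition preserves locally uniform convergence of continuous maps, so \eqref{eq:key} applies to $u_n=\ell_{\theta_n}$. Integrating over $t>0$ and using Fatou's lemma gives
\begin{equation}\label{eq:sq}
P\ell_{\theta^*}\le\liminf P_n\ell_{\theta_n}.
\end{equation}

Next let $e^{(n)}$ be the encoder of $\theta_n$, and put $\lambda=\liminf d_{m_n}(P_n^{e^{(n)}},\gamma)$. Given $\{\varphi>0\}\in\A_M$, take $u_n=\varphi(e^{(n)}(V))$ and $u=\varphi(e^*(V))$. For small $t>0$, both $\{\varphi>0\}$ and $\{\varphi>t\}$ eventually belong to $\A_{m_n}$. Applying \eqref{eq:key} to $u_n$ and to $-u_n$ gives
\begin{align*}
P(u>0)&\le\liminf P_n(u_n>0)\le\gamma(\varphi>0)+\lambda,\\
1-P(u>0)\le P(u<t)&\le\liminf P_n(u_n<t)\le1-\gamma(\varphi>t)+\lambda.
\end{align*}
Letting $t\downarrow0$ yields $|P(u>0)-\gamma(\varphi>0)|\le\lambda$. Thus $d_M(P^{e^*},\gamma)\le\lambda$, and adding \eqref{eq:sq} proves the lemma. \qed

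\paragraph{Proof of Lemma~\ref{lem:upper}}
Every $\ell_{\theta_n}$ is at most the integrable function $B=(\|O\|+2b)^2$. Fix an integer $k\ge1$, and let $T_n$ be $R_n(\theta_n)$ with $\ell_{\theta_n}$ replaced by $\min(\ell_{\theta_n},k)$. Then
\[
R_n(\theta_n)\le T_n+P_n(B-k)_+,\qquad \E T_n\le R^0_{m_n}(\theta_n)+2r_n .
\]
The second inequality follows from the triangle inequality for $d_{m_n}$ and symmetrization at the nonrandom encoder of $\theta_n$.

One observation changes $T_n$ by at most $(k+1)/n$, so $\Pr(T_n>\E T_n+n^{-1/4})\le e^{-2\sqrt n/(k+1)^2}$, which is summable. By the Borel--Cantelli lemma and the strong law, almost surely
\[
\limsup R_n(\theta_n)\le\limsup R^0_{m_n}(\theta_n)+P(B-k)_+ .
\]
Let $k\to\infty$. \qed

\paragraph{Proof of Theorem~\ref{thm:main}}
Choose nonrandom $\theta_n\in\Theta_n$ whose risk is within $1/n$ of the infimum in \eqref{eq:a}. Work on the event where both lemmas hold. If $\hat\theta_n\to\theta^*$ along a subsequence, then along it
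\[
R^0_M(\theta^*)\le\liminf R_n(\hat\theta_n)\le\limsup R_n(\theta_n)\le\rho+a .
\]
Now expand the two regression losses. The cross terms vanish by \eqref{eq:noise}, so Assumption~\ref{as:delta} gives
\[
R^0_M(\theta^*)=\Delta_M+\sigma_1^2+\sigma_2^2+P\|V-G_{\theta^*}\|^2\ge\Delta_M+\rho-\delta .
\]
Therefore $\Delta_M\le\delta+a$. \qed

\section{Examples for the assumptions and other readings}\label{app:readings}

The examples share one model. Let $Z=(Z_0,\dots,Z_3)$ be standard Gaussian in $\mathbb{R}^4$, and let $V=(sZ,0,\dots,0)$ with $s>0$. Let $X=\epsilon_2$ be uniform on $[-1,1]$ and independent of $Z$, and let $Y=\tanh Z_0$. Reconstruction can be exact, so Assumption~\ref{as:delta} holds for every $\delta>0$. Put $\kappa=\E\tanh^2Z_0\in(0,1)$ and fix $\delta<\kappa/2$.

\paragraph{Approximability}
Some condition on $a$ is necessary. If the outcome is replaced by the constant $b+1$, then $\Delta_M\ge1>2\delta$ for every class of networks bounded by $b$.

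The condition $a\le\delta$ can be met by bounded equicontinuous classes, even though a bounded encoder is never exactly Gaussian. In the model above, clip each output coordinate of the true encoder and decoder at $\pm c$. As $c\to\infty$, the expected squared loss tends to $\rho$, and the latent law tends to $\gamma$ in total variation. So $a\le\delta$ if the classes contain this quadruple for one large $c$.

\paragraph{True and learned features}
LCW use $e_j(V)$ in the empirical loss, but write $Z_j$ in the true risk, in the conclusion and throughout their proofs. Suppose that $Z_j$ means the true feature everywhere. Append $(Z_0,Z_1,Z_2)$ to the observation, as they do, and replace $e_j(V)$ by $Z_j$ in $F_\theta$ and $H_\theta$. The loss is still continuous in the observation and has the same envelope. Appendix~\ref{app:proofs} therefore applies unchanged and gives
\[
P\big[(f^0-f^*)(X,Z_0,Z_1)\big]^2+P\big[(h^0-h^*)(Z_0,Z_2)\big]^2+d_M(P^{e^*},\gamma)\le\delta+a .
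\]

The statement is false if one trains on the learned features and evaluates at the true ones. Take classes that are invariant under $z_0\mapsto-z_0$. Reflection then sends minimizers to minimizers, so both $f^*$ and its reflection arise as limits. In the model above, their errors at the true features are $P(\tanh Z_0\mp f^*(X,Z_0,Z_1))^2$. These sum to at least $2\kappa$, so one exceeds $2\delta$.

\paragraph{Complexity under the Gaussian law}
The appendix of LCW computes the complexity of the discriminators under $\gamma$. It also works with the loss $d_{m_n}(P^e,\gamma_n)$, where $\gamma_n$ is the empirical law of a Gaussian sample, instead of the declared loss $d_{m_n}(P_n^e,\gamma)$. Assume only $r_n(\gamma)\to0$ in place of Assumption~\ref{as:growth}.

\emph{(i) For the loss in their appendix, Theorem~\ref{thm:main} holds as stated.} Symmetrization, bounded differences and the Borel--Cantelli lemma give $d_{m_n}(\gamma_n,\gamma)\to0$ almost surely. The loss is thus $d_{m_n}(P^e,\gamma)+o(1)$, uniformly in $e$. The proof of Lemma~\ref{lem:upper} applies with this nonrandom term. The proof of Lemma~\ref{lem:lower} applies because \eqref{eq:key} also holds with $P$ in place of $P_n$.

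\emph{(ii) For the declared loss, it holds if the latent law is approximated in total variation}, that is, if $\tau=\sup_{A\text{ Borel}}|P^e(A)-\gamma(A)|$ replaces $d_{m_n}(P^e,\gamma)$ in \eqref{eq:a}. Couple each $e(V_i)$ with a Gaussian vector from which it differs with probability $\tau$. Then $\E\,d_{m_n}(P_n^e,\gamma)\le\tau+2r_n(\gamma)$, which supplies the bound on $\E T_n$ in Lemma~\ref{lem:upper}.

\emph{(iii) With neither change, it is false.} In the model above, allow only $h=0$, $g=0$, the function $f$ equal to $z_0$ clipped to $[-1,1]$, and the two encoders $e(V)=(\tanh Z_0,0,0,0)$ and $e'\equiv(0,0,0,1)$. Let $m_n=n$. Let $\A_M$ consist of unions of $k\le M$ open $\ell_1$-balls, centered on the first axis, with a common radius at most $s/k^2$.

The unions with $k\le k_0$ form a VC class, and the others lie within $s/k_0^2$ of the axis. Since $k_0$ is arbitrary, $r_n(\gamma)\to0$. All these sets have mass $O(s)$ under $\gamma$ and under $P^e$, so $a=O(s)\le\delta$ for small $s$. However, $n$ balls cover the sample encoded by $e$. Apart from common terms, $e$ has training loss at least $1-O(s)$, while $e'$ has $\kappa+O(s)+o(1)$. For small $s$ the minimizer eventually uses $e'$, and $\Delta_M\ge\kappa>2\delta$.

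\section{Excess risk bound}\label{app:excess}

For completeness we consider Theorem 3.2 of LCW, which our proof bypasses. Their proof treats the squared losses themselves as members of the bounded class. Boundedness of the networks alone is not enough. To see this, let $f$ range over the constants $\pm1$, fix the other networks, and take $f^0=1$ with Gaussian noise. For any $n$, the excess risk equals $4$ with probability tending to $1/2$ as $\sigma_1\to\infty$.

Fix $M$ and take $m_n=M$. Suppose that the three squared losses belong to a class $\mathscr{L}$ with values in $[0,b]$, where $b\ge1$. Let $\mathscr{C}$ be the class of functions $1_A(e(V))$ with $A\in\A_M$ and $\theta\in\Theta_n$, and let $\theta_M$ minimize $R^0_M$ over $\Theta_n$. The standard argument then gives, with probability at least $1-e^{-nt^2/(32b^2)}$,
\[
R^0_M(\hat\theta_n)-R^0_M(\theta_M)\le6\Rad(\mathscr{L})+4\Rad(\mathscr{C})+t .
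\]
Indeed, the left side is at most $S=\sup_{\Theta_n}(R^0_M-R_n)+(R_n-R^0_M)(\theta_M)$. By symmetrization, the two terms have means at most $6\Rad(\mathscr{L})+2\Rad(\mathscr{C})$ and $2\Rad(\mathscr{C})$. One observation changes $S$ by at most $2(3b+1)/n\le8b/n$, so bounded differences gives the claim.

For the loss $d_M(P^e,\gamma_n)$, append the $i$th Gaussian vector to the $i$th observation. The same lines give the bound with $r_n(\gamma)$ in place of $\Rad(\mathscr{C})$. This is the inequality of LCW as their proof reads it, with smaller constants.

\end{document}
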